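\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{The Optimal Accuracy of Rank-Based Zeroth-order Algorithms\\ with Polynomially Many Queries on Stochastic Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic rank oracle draws a sample function and sorts a list of points by its values. It hides the scale of each sample, so the minimizer $x^*$ of the expected loss cannot be recovered exactly. We ask how close one can get with polynomially many queries. Let the samples be $L$-smooth and $\mu$-strongly convex on $\RR^d$, with $\kappa=L/\mu$ and gradient variance $\sigma^2$ at $x^*$. We prove that the optimal distance is
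\[
\min\{\kappa^{1/6},\sqrt d\}\cdot\sigma/\mu,
\]
up to a factor logarithmic in the query budget. A new elimination algorithm attains this distance up to an absolute constant. Conversely, reaching distance $B\sigma/\mu$ with $B\ge1$ takes $c\exp(c\min\{\sqrt\kappa/B^3,\sqrt d/B\})$ queries, whatever the size of the rankings. With unlimited queries the optimal distance is below $\sigma/(2\mu)$. Ordinal feedback therefore has a range of accuracies that are attainable, but only at exponential cost.
\end{abstract}

\section{Introduction}

Rank-based zeroth-order (ZO) algorithms see only the order of the function values at the points they query. This is the feedback used by evolution strategies \citep{hansen} and a common model of human evaluation \citep{tang}. In the stochastic version, each list of points goes to a new rater $\xi$, who sorts it by a private loss $f(\cdot;\xi)$. The goal is to minimize $f=\EE_\xi f(\cdot;\xi)$.

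For a deterministic objective, little is lost by seeing only the order. Gradient directions can be recovered from comparisons \citep{sx} or from one ranking \citep{pan}, and the comparison complexity of smooth convex minimization is known up to logarithms \citep{rm}.

For stochastic objectives, Ye \citep{ye} analyzes a simple rank-based update and states query complexities equal to those of value-based methods. However, the step size in that analysis is proportional to $\norm{\nabla f(x_t;\xi_t)}$, a number that no ranking contains. Without it, the update behaves on average like normalized stochastic gradient descent (SGD), which is biased \citep{hazan,yang}. Some bias is unavoidable, because rescaling the samples preserves every ranking and can move the minimizer. This observation is due to Saha, Koren and Mansour \citep{saha}. Chen, Scheinberg and Xiong \citep[Proposition 2.4]{csx} show that the direction of $\nabla f$ is not identifiable either. Their positive results use a different oracle, whose error probabilities encode the gaps between function values.

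These works leave a quantitative question open: \emph{if the gradient norm is withheld, how close to the minimizer can a rank-based algorithm get with polynomially many queries?} We answer it for smooth and strongly convex samples whose gradient variance is bounded at the optimum. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that uses rankings alone and reaches distance $250\min\{\kappa^{1/6},\sqrt d\}\,\sigma/\mu$ with polynomially many queries (Theorem~\ref{thm:up}). In contrast, the mean normalized gradient can vanish at distance $\Omega(\kappa^{1/4})\,\sigma/\mu$, already in the plane (Remark~\ref{rem:nsgd}).
\item We prove that distance $B\sigma/\mu$ requires $c\exp(c\min\{\sqrt\kappa/B^3,\sqrt d/B\})$ queries (Theorem~\ref{thm:low}). The bound covers adaptive randomized algorithms and rankings of any size. Hence both exponents, $1/6$ and $1/2$, are optimal (Corollary~\ref{cor}).
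\item This barrier is separate from non-identifiability. With unlimited queries, the optimal distance is exactly $\frac\sigma2(\frac1\mu-\frac1L)$ (Proposition~\ref{prop}).
\end{itemize}
To our knowledge, neither the $\kappa^{1/6}$ guarantee nor a gap between polynomial and unlimited budgets was known for this oracle. All our bounds concern queries. The algorithm stores an exponentially large candidate set, and we make no claim about its running time.

We use several classical ideas. Cutting at centerpoints is standard in convex optimization \citep{basu}, and Proposition~\ref{prop} rests on averaging sample minimizers \citep{zdw}. The hard instance is built from the product distribution for set disjointness \citep{bfs} and from smooth convex interpolation \citep{thg,am}. Its geometry, a convex set that contains most candidates but avoids every query, resembles that of Matou\v{s}ek's lower bound for weak $\varepsilon$-nets \citep{mat}.

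\section{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, $\mathbf 1$ for the all-ones vector, and $\bar K$ for the mean of a finite nonempty set $K\subset\RR^d$. The problem is
\begin{equation}
\min_{x\in\RR^d} f(x)=\EE_\xi[f(x;\xi)].
\end{equation}
An \emph{instance} is a distribution of samples for which $f$ is finite and the following assumptions hold. The positive parameters $L,\mu,\sigma,R$ are known, and $\kappa=L/\mu$.

\begin{assumption}\label{a1}
Each $f(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth, that is, its gradient is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
The minimizer $x^*$ of $f$ satisfies $\norm{x^*}\le R$, and $g_\xi:=\nabla f(x^*;\xi)$ satisfies $\EE\norm{g_\xi}^2\le\sigma^2$.
\end{assumption}

These are standard assumptions for SGD \citep{mb,nsw}, and they imply $\EE g_\xi=0$. If values are observed, SGD with $d+1$ values per sample reaches any distance $\varepsilon$ with $\widetilde O(d\kappa+d\sigma^2/(\mu\varepsilon)^2)$ queries. Unlike \citep{ye}, we require strong convexity of every sample, and we impose no lower bound on sample gradients. We also bound the second moment only at $x^*$, so the noise may grow away from the optimum, as it does in ridge regression.

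A call to the \emph{rank oracle} submits $N$ points and costs $N$ \emph{queries}. The oracle draws a fresh independent $\xi$ and sorts the points by increasing $f(\cdot;\xi)$, breaking ties by index. This is the oracle of \citep{ye}. An algorithm may be randomized and may choose $N$ and the points adaptively from call to call. It has \emph{budget} $Q$ if it never makes more than $Q$ queries. Throughout,
\begin{equation}
A:=\min\{\kappa^{1/6},\sqrt d\},\qquad \nu:=\frac1{250A}.
\end{equation}

\section{Algorithm Description}\label{sec:alg}

The algorithm runs in stages, each of which halves the distance to $x^*$. In this section and the next we treat one stage, normalized so that
\begin{equation}\label{eq:norm}
\mu=1,\qquad L=\kappa,\qquad \norm{x^*}\le1,\qquad \EE\norm{g_\xi}^2\le\nu^2 .
\end{equation}
Given a failure probability $\delta\in(0,1/2)$, set
\begin{gather*}
p=2000\nu^2,\qquad \gamma=\frac1{50\sqrt\kappa},\qquad \eta=\frac{\nu^2}{36\kappa},\qquad \Lambda=1+d\log\frac3\eta,\\
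T=\left\lceil\frac{1000\kappa^{3/2}\Lambda}{\nu^2}+\frac{\kappa\Lambda^2}{\nu^4}\right\rceil,\qquad n=\left\lceil\frac{24\kappa}{\nu^2}\log\frac T\delta\right\rceil .
\end{gather*}
Note that $p\le0.032$. The \emph{candidates} form an $\eta$-net $Y$ of the unit ball, contained in that ball, with $|Y|\le(3/\eta)^d$. They are eliminated by two tests, votes and duels. Each test makes $n$ oracle calls.

\paragraph{Directions.} Let $M=\lceil4\sqrt d/\eta\rceil$ and $\alpha=\nu/(\kappa M^2\sqrt d)$. The \emph{probe} at $x$ is the set of points $x+\alpha je_i$ with $1\le i\le d$ and integers $|j|\le M$. Given its ranking, let $e\in\{\pm e_1,\dots,\pm e_d\}$ be the direction for which $x+\alpha Me$ comes last. Let $j_i$ be the least $j\in\{-M,\dots,M\}$ for which $x+\alpha je$ does not precede $x+\alpha Me_i$. The \emph{direction estimate} $\hat z$ at $x$ is the vector $(j_1,\dots,j_d)$ scaled to unit length, or $e_1$ if that vector is zero.

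\paragraph{Votes.} A point $c$ of the unit ball is \emph{deep} for $K\subseteq Y$ if, for every unit vector $z$, at least $2p|K|$ points $y\in K$ satisfy $\ip{z,y-c}\ge-\gamma$. The test $\mathrm{Vote}(K,c)$ ranks the probe at $c$ in each call, obtains estimates $\hat z_1,\dots,\hat z_n$, and computes
\[
\phi(y)=\frac1n\,\#\{k:\ip{\hat z_k,y-c}\ge-\gamma\}.
\]
It moves the points of $K$ within distance $1/10$ of $c$ out of $K$ and into a new \emph{cluster}. It then deletes every remaining $y\in K$ with $\phi(y)>p$.

\paragraph{Duels.} The test $\mathrm{Duel}(K_1,K_2)$ applies when $\norm{\bar K_1-\bar K_2}>16\nu$. Put
\[
u_1=-u_2=\frac{\bar K_1-\bar K_2}{\norm{\bar K_1-\bar K_2}},\qquad m_i=\frac{\bar K_1+\bar K_2}2+4\nu u_i .
\]
Each call ranks the union of the probes at $m_1$ and $m_2$. In call $k$, let $m_{i_k}$ be the later of these two points, and let $\hat z_k$ be the direction estimate there. Define
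\begin{equation}\label{eq:w}
w_k=\min\left\{3\kappa,\ \frac{4\nu}{\ip{\hat z_k,u_{i_k}}+\eta}\right\},\qquad
\ell_i(y)=\frac1n\sum_{k:\,i_k=i}w_k\ip{\hat z_k,y-m_i}.
\end{equation}
For $i=1,2$, the test deletes every $y\in K_i$ with $\ell_i(y)>\nu^2$. A deleted point leaves all sets that contain it. We will see that $w_k$ is a lower bound on the unobserved gradient norm.

\begin{algorithm}[t]
\caption{One Stage of Rank-Based Elimination}\label{alg}
\begin{algorithmic}[1]
\STATE Set $K=Y$, with no clusters.
\WHILE{$K\neq\emptyset$}
\IF{$K$ has a deep point $c$}
\STATE Run $\mathrm{Vote}(K,c)$.
\ELSE
\STATE Choose $K'\subseteq K$ with $|K'|\ge\gamma|K|/8$ and $\norm{\bar K'-\bar K}>16\nu$ (Lemma~\ref{lem:split}). Run $\mathrm{Duel}(K',K)$.
\ENDIF
\ENDWHILE
\WHILE{two nonempty clusters $K_1,K_2$ have $\norm{\bar K_1-\bar K_2}>16\nu$}
\STATE Run $\mathrm{Duel}(K_1,K_2)$.
\ENDWHILE
\STATE {\bf Output:} the mean of any nonempty cluster. If there is none, or if more than $T$ tests would be needed, stop and output $0$.
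\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the tests. The exponent $1/6$ arises as follows. When $c$ is far from $x^*$, only an $O(\nu^2)$ fraction of the samples vote against $x^*$. Duels shrink $K$ until, in every direction, almost all its points lie within $O(\nu)$ of the mean. Every sample then votes against a fraction of order $\gamma/\nu$ of the candidates. Votes make progress once $\gamma/\nu\gg\nu^2$, that is, once $\nu\ll\kappa^{-1/6}$.

\section{Convergence Analysis}

Assume Eq.~\eqref{eq:norm}, and fix $y^*\in Y$ with $\norm{y^*-x^*}\le\eta$. We write $F=f(\cdot;\xi)$ for a sample and $g=\nabla F(x^*)$. Call the sample \emph{mild} if $\norm g\le1/25$.

\subsection{Events}

Let $g_1,\dots,g_n$ be the gradients at $x^*$ of the samples used in test $t$, and define
\[
\cE_t:=\left\{\frac1n\sum_{k=1}^n\min\{\norm{g_k}^2,24\kappa\}\le3\nu^2\right\}.
\]
Given these events, the rest of the analysis is deterministic.

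\begin{lemma}\label{lem:event}
We have $\Pr(\cE_t)\ge1-\delta/T$. On $\cE_t$, at most $pn$ samples of test $t$ are not mild.
\end{lemma}
\begin{proof}
Let $X_k=\min\{\norm{g_k}^2/(24\kappa),1\}$. Then $\EE e^{X_k}\le1+2\EE X_k\le\exp(2\nu^2/(24\kappa))$. By Markov's inequality, $\sum_kX_k$ exceeds $3n\nu^2/(24\kappa)$ with probability at most $\exp(-n\nu^2/(24\kappa))\le\delta/T$. On $\cE_t$, the fraction of samples that are not mild is at most $625\cdot3\nu^2\le p$.
\end{proof}

\subsection{Progress of the Tests}

We first check the direction estimate.

\begin{lemma}\label{lem:dir}
Suppose $\norm{\nabla F(x)}\ge\nu$, and let $z=\nabla F(x)/\norm{\nabla F(x)}$. The direction estimate at $x$ satisfies $\norm{\hat z-z}\le\eta$. If also $\norm x\le1$, then
\begin{equation}\label{eq:pert}
\ip{\hat z,y^*-x}\le\ip{z,x^*-x}+3\eta .
\end{equation}
\end{lemma}
\begin{proof}
Write $v=\nabla F(x)$. For $|j|\le M$, the quotient $(F(x+\alpha je_i)-F(x))/\alpha$ equals $jv_i$ plus an error between $0$ and $\kappa\alpha M^2/2\le\norm v_\infty/2$. Put $a=\ip{v,e}$. The choice of $e$ gives $Ma\ge(M-\frac12)\norm v_\infty$. Hence $a\ge\norm v_\infty/2$, every error is at most $a$, and $Ma\ge M\norm v_\infty-a$.

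By the definition of $j_i$ we have $j_ia+a\ge Mv_i$. If $j_i>-M$, minimality gives $(j_i-1)a\le Mv_i+a$. If $j_i=-M$, then $j_ia\le-M\norm v_\infty+a\le Mv_i+a$. In both cases $|j_ia-Mv_i|\le2a\le2\norm v$. Thus $v'=\frac aM(j_1,\dots,j_d)$ satisfies $\norm{v'-v}\le\eta\norm v/2$, and $\norm{\hat z-z}\le2\norm{v'-v}/\norm v\le\eta$. Eq.~\eqref{eq:pert} follows from $\norm{x^*-x}\le2$ and $\norm{y^*-x^*}\le\eta$.
\end{proof}

The next lemma shows that one of the two tests is always available in the first loop.

\begin{lemma}\label{lem:split}
If a nonempty $K\subseteq Y$ has no deep point, then some $K'\subseteq K$ satisfies $|K'|\ge\gamma|K|/8$ and $\norm{\bar K'-\bar K}>16\nu$.
\end{lemma}
\begin{proof}
If $A=\sqrt d$, then $2p=0.064/d\le1/(d+1)$, and Lemma~\ref{lem:center} gives a deep point. So $A=\kappa^{1/6}$, and $32p\nu=64000/(250^3\sqrt\kappa)\le\gamma/4$.

Let $y$ be uniform on $K$. Since $\bar K$ is not deep, there is a unit vector $z$ for which $X=\ip{z,y-\bar K}$ satisfies $\Pr(X\ge-\gamma)<2p\le1/2$. As $X\le2$,
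\[
0=\EE X\le-\frac\gamma2+2p\cdot16\nu+2\Pr(X>16\nu)\le-\frac\gamma4+2\Pr(X>16\nu).
\]
Take $K'=\{y\in K:\ip{z,y-\bar K}>16\nu\}$.
\end{proof}

\begin{lemma}\label{lem:vote}
Let test $t$ be $\mathrm{Vote}(K,c)$ with $c$ deep for $K$. At least $p|K|$ points leave $K$. On $\cE_t$, the point $y^*$ is not deleted.
\end{lemma}
\begin{proof}
Since $c$ is deep, the average of $\phi$ over $K$ is at least $2p$. As $\phi\le1$, at least $p|K|$ points have $\phi>p$. Each of them is moved or deleted.

For the second claim we may assume $\norm{y^*-c}>1/10$, so that $r:=\norm{c-x^*}\ge0.09$. Take a mild sample, which has $\norm g\le r/2$, and let $v=\nabla F(c)-g$. Strong convexity and co-coercivity give $\norm v\ge r$ and
\[
\ip{v,c-x^*}\ge\max\{r^2,\norm v^2/\kappa\}\ge r\norm v/\sqrt\kappa .
\]
It follows that
\[
\ip{\nabla F(c),c-x^*}\ge\ip{v,c-x^*}-\frac{r^2}2\ge\frac{r\norm v}{2\sqrt\kappa},
\qquad \nu\le\frac r2\le\norm{\nabla F(c)}\le\frac32\norm v .
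\]
By Eq.~\eqref{eq:pert}, $\ip{\hat z,y^*-c}\le-r/(3\sqrt\kappa)+3\eta\le-\frac32\gamma+3\eta<-\gamma$. Mild samples therefore do not contribute to $\phi(y^*)$, and Lemma~\ref{lem:event} gives $\phi(y^*)\le p$.
\end{proof}

The key step is the analysis of a duel, where strong convexity turns one comparison into a bound on a gradient norm.

\begin{lemma}\label{lem:duel}
Let test $t$ be $\mathrm{Duel}(K_1,K_2)$. On $\cE_t$, the point $y^*$ is not deleted, and for some $i$ at least $\nu^2|K_i|/(2\kappa)$ points of $K_i$ are deleted.
\end{lemma}
\begin{proof}
Fix a call and write $m=m_{i_k}$, $u=u_{i_k}$, $w=w_k$ and $\hat z=\hat z_k$. The point $m$ lies between $\bar K_1$ and $\bar K_2$, so $\norm m\le1$. It is ranked after $m-8\nu u$, hence
\[
F(m)\ge F(m-8\nu u)\ge F(m)-8\nu\ip{\nabla F(m),u}+32\nu^2 .
\]
Thus $\ip{\nabla F(m),u}\ge4\nu$, and Lemma~\ref{lem:dir} applies at $m$. It gives $\ip{\hat z,u}+\eta\ge\ip{z,u}>0$, so
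\begin{equation}\label{eq:cert}
0<w\le\frac{4\nu}{\ip{\hat z,u}+\eta}\le\norm{\nabla F(m)} .
\end{equation}

\emph{The point $y^*$ survives.} By strong convexity,
\[
\ip{\nabla F(m),x^*-m}\le\ip{g,x^*-m}-\norm{x^*-m}^2\le\norm g^2/4 .
\]
By Eq.~\eqref{eq:cert}, $wz$ is $\nabla F(m)$ times a number in $(0,1]$. Hence $w\ip{z,x^*-m}\le\norm g^2/4$. This quantity is also at most $6\kappa$, because $w\le3\kappa$. With Eq.~\eqref{eq:pert} we get
\[
w\ip{\hat z,y^*-m}\le\tfrac14\min\{\norm g^2,24\kappa\}+9\kappa\eta .
\]
The right side is nonnegative. Summing over the calls gives $\ell_i(y^*)\le\frac34\nu^2+9\kappa\eta=\nu^2$ on $\cE_t$, for both $i$.

\emph{One set shrinks.} A mild sample has $\norm{\nabla F(m)}\le\norm g+2\kappa\le3\kappa$. By Eq.~\eqref{eq:cert}, the minimum in Eq.~\eqref{eq:w} then equals its second term, and $w\ip{\hat z,u}=4\nu-w\eta$. Every sample has $w\ip{\hat z,u}\ge-w\eta$. Moreover, $\bar K_i-m_i=\tau u_i$ with the same $\tau>4\nu$ for both $i$. Therefore
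\[
\ell_1(\bar K_1)+\ell_2(\bar K_2)\ge\tau\big(4\nu(1-p)-3\kappa\eta\big)\ge8\nu^2 .
\]
For some $i$, the affine function $\ell_i$ thus has average at least $4\nu^2$ on $K_i$. It is at most $6\kappa$ on the unit ball, so it exceeds $\nu^2$ on at least a $3\nu^2/(6\kappa)$ fraction of $K_i$.
\end{proof}

\begin{lemma}\label{lem:stage}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg} is within $1/2$ of $x^*$.
\end{lemma}
\begin{proof}
Suppose $\cE_1,\dots,\cE_T$ hold, which has probability at least $1-\delta$. A nonempty subset of $Y$ can lose an $\epsilon$ fraction of its points at most $\Lambda/\epsilon$ times. By Lemma~\ref{lem:vote}, there are at most $\Lambda/p$ votes, and hence at most $\Lambda/p$ clusters. By Lemma~\ref{lem:duel}, a duel in the first loop removes at least a $\gamma\nu^2/(16\kappa)$ fraction of $K$. A duel in the second loop removes at least a $\nu^2/(2\kappa)$ fraction of some cluster. The number of tests is thus at most
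\[
\frac\Lambda p+\frac{16\kappa\Lambda}{\gamma\nu^2}+\frac\Lambda p\cdot\frac{2\kappa\Lambda}{\nu^2}<T .
\]
So both loops finish. The point $y^*$ is never deleted, and it ends in a cluster. That cluster has diameter at most $1/5$, and its mean is within $16\nu$ of the output. The error is at most $\eta+1/5+16\nu<1/2$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

We now construct samples that agree, at every point an algorithm is likely to query, with positive multiples of functions that do not depend on the minimizer. Let $\mu=1$, and let $s,q$ be integers with
\begin{equation}\label{eq:sq}
s\ge512,\qquad q\ge192s,\qquad d\ge2sq,\qquad \kappa\ge2^{23}q^3/s .
\end{equation}
Write $x=(u,v)\in\RR^{sq}\times\RR^{d-sq}$, and split the coordinates of $u$ into $s$ blocks of length $q$. A \emph{selection} is a set with one coordinate from each block.

The hidden minimizer is $y=(a,b)$. Here $a$ is the indicator vector of a uniform selection $S$. The first $sq$ entries of $b$ are independent and uniform on $\{\pm s^{-1/2}\}$, and its other entries are zero. Thus $\norm a^2=s$ and $\norm b^2=q$. A sample $\xi$ is another uniform selection. We take $S,b,\xi$ independent and put $J=|S\cap\xi|$.

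Let $\theta_j(u)=\max\{1-qu_j,0\}$ and $\psi(t)=\int_0^t\min\{\max\{r,0\},1\}\,dr$. Define
\[
P(u)=\frac{\norm{\theta(u)}^2}{2q},\qquad W_\xi(u)=\sum_{j\in\xi}\psi(qu_j),\qquad
h_\xi(x)=\frac{\norm x^2}2+P(u)+W_\xi(u)-\frac s{64}.
\]
The function $h_\xi$ is $1$-strongly convex and $(1+q+q^2)$-smooth, and it does not depend on $y$.

\subsection{Events}

Call $x=(u,v)$ \emph{ordinary} for $(y,\xi)$ if, with $\theta=\theta(u)$,
\begin{align}
P(u)+W_\xi(u)&\ge s/32,\label{v1}\\
\ip{\theta,\mathbf 1/q-a}&\le P(u)/2+s/256,\label{v2}\\
\ip{u,a}&\le\norm u^2/4+s/512,\label{v3}\\
\ip{v,b}&\le\norm v.\label{v4}
\end{align}

\begin{lemma}\label{lem:ord}
Every fixed $x\in\RR^d$ is ordinary with probability at least $1-5e^{-s/1024}$ over $(y,\xi)$.
\end{lemma}
\begin{proof}
If $qu_j\le1/2$ for at least half of the coordinates, then $P(u)\ge s/16$. Otherwise, the number of $j\in\xi$ with $qu_j>1/2$ is a sum of $s$ independent indicators with total mean at least $s/2$. By Hoeffding's inequality, it is below $s/4$ with probability at most $e^{-s/8}$. Each such $j$ adds at least $\psi(1/2)=1/8$ to $W_\xi$. So Eq.~\eqref{v1} fails with probability at most $e^{-s/8}$.

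The variable $\ip{\theta,a}$ is a sum of $s$ independent nonnegative terms. Their means add up to $\ip{\theta,\mathbf 1/q}$, and their second moments add up to $2P(u)$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have $\EE\exp(\frac12\ip{\theta,\mathbf 1/q-a})\le e^{P(u)/4}$. So Eq.~\eqref{v2} fails with probability at most $e^{-s/512}$.

The variable $\ip{u,a}$ is a sum of independent terms whose squared ranges add up to at most $2\norm u^2$. Its mean is at most $\sqrt{s/q}\norm u\le\norm u^2/8+2s/q$. Hoeffding's lemma gives $\EE e^{\ip{u,a}/2}\le e^{\norm u^2/8+s/q}\le2e^{\norm u^2/8}$. So Eq.~\eqref{v3} fails with probability at most $2e^{-s/1024}$.

Finally, Eq.~\eqref{v4} fails with probability at most $e^{-s/2}$, by Hoeffding's inequality.
\end{proof}

\subsection{Planting the Minimizer}

When $J=0$, the function $h_\xi$ is positive at every ordinary point, while its tangent planes at those points are negative at $y$. This leaves room to change $h_\xi$ near $y$.

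\begin{lemma}\label{lem:room}
Let $x$ be ordinary, and put $Z=\norm x^2/4+P(u)/4+s/128$. Then
\[
h_\xi(x)\ge Z,\qquad h_\xi(x)+\ip{\nabla h_\xi(x),y-x}\le Jq-Z,\qquad \norm{\nabla h_\xi(x)}^2\le384q^2Z .
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{v1}, $P+W_\xi\ge P/4+3s/128$, which gives the first bound.

For the second, we evaluate at $y$ the tangent plane of each term of $h_\xi$. By Eqs.~\eqref{v3} and \eqref{v4} and $\norm v\le\norm v^2/4+s/512$, the quadratic term gives
\[
\ip{x,y}-\norm x^2/2\le s/256-\norm x^2/4 .
\]
We have $\nabla P=-\theta$ and $\ip{\theta,u}=\ip{\theta,\mathbf 1/q}-2P$. By Eq.~\eqref{v2}, the term $P$ gives
\[
P-\ip{\theta,a-u}=\ip{\theta,\mathbf 1/q-a}-P\le s/256-P/2 .
\]
By convexity, $W_\xi$ gives at most $W_\xi(a)=J\psi(q)\le Jq$. Adding these and subtracting $s/64$ proves the second bound.

The third follows from $\norm{\nabla h_\xi}^2\le3(\norm x^2+2qP+sq^2)$.
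\end{proof}

\begin{lemma}\label{lem:plant}
Put $\lambda=2^{11}q/s$ if $J=0$, and $\lambda=16$ otherwise. For every $(y,\xi)$ there is a $1$-strongly convex, $\kappa$-smooth function $f_y(\cdot;\xi)$ whose value and gradient equal those of $\lambda h_\xi$ at all ordinary points, and for which
\[
\nabla f_y(y;\xi)=g:=192\,(J-s/q)\,(0,b).
\]
For each $y$, the minimizer of $\EE_\xi f_y(\cdot;\xi)$ is $y$, and $\EE_\xi\norm g^2\le192^2s$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:interp} to the values and gradients of $\lambda h_\xi$ at the ordinary points, together with the value $2\lambda Jq$ and the gradient $g$ at $y$. The point $y$ itself violates Eq.~\eqref{v4}. By Eq.~\eqref{eq:sq}, $\lambda h_\xi$ is $1$-strongly convex and $\kappa$-smooth, so the conditions between two ordinary points hold.

Fix an ordinary $x$, and let
\[
D=\frac{\norm{x-y}^2}2+\frac{\norm{\lambda\nabla h_\xi(x)-g-(x-y)}^2}{2(\kappa-1)} .
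\]
By Lemma~\ref{lem:room}, the two conditions between $x$ and $y$ follow from
\begin{equation}\label{eq:need}
\lambda(Z+Jq)\ge D\qquad\text{and}\qquad\lambda(Z-2Jq)\ge D+\ip{g,x-y}.
\end{equation}
We have $\norm{x-y}^2\le2\norm x^2+2\norm y^2\le8Z+4q$ and $\norm g^2\le(192s)^2q\le q^3$. Also $768\lambda q^2/\kappa\le1/4$, since $\lambda\le2^{11}q/s$. Hence
\[
D\le\norm{x-y}^2+\frac2\kappa\left(\lambda^2\norm{\nabla h_\xi(x)}^2+\norm g^2\right)\le\left(8+\frac\lambda4\right)Z+5q .
\]

\emph{Case $J=0$.} Here $\norm g^2\le q$, so $|\ip{g,x-y}|\le\frac12(q+8Z+4q)\le4Z+3q$. Since $Z\ge s/128$, we have $8q\le\lambda Z/2$. Thus
\[
D+|\ip{g,x-y}|\le(12+\lambda/4)Z+8q\le\lambda Z,
\]
which gives Eq.~\eqref{eq:need}.

\emph{Case $J\ge1$.} Here $D\le12Z+5q$, which gives the first inequality in Eq.~\eqref{eq:need}. By Eq.~\eqref{v4}, $\ip{b,v-b}\le\norm v-q\le\norm v^2/(2q)-q/2$. Since $96J\le192(J-s/q)\le q$, we get
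\[
\ip{g,x-y}\le\norm v^2/2-48Jq\le2Z-48Jq .
\]
Hence $D+\ip{g,x-y}\le14Z+5q-48Jq\le16(Z-2Jq)$, which is the second inequality.

Finally, given $y$, the variable $J$ is binomial with parameters $s$ and $1/q$. So $\EE_\xi g=0$, which makes $y$ the minimizer, and $\EE_\xi\norm g^2=192^2q\operatorname{Var}(J)\le192^2s$.
\end{proof}

\section{Main Theorems and Query Complexities}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $0<\delta<1/2$. With probability at least $1-\delta$, restarting Algorithm~\ref{alg} yields a point $\hat x$ with
\[
\norm{\hat x-x^*}\le250\min\{\kappa^{1/6},\sqrt d\}\,\frac\sigma\mu .
\]
Each ranking has $O(d^{3/2}\kappa^{4/3})$ points, and the budget is $\widetilde O(d^{7/2}\kappa^{9/2})$. Here $\widetilde O$ hides factors polylogarithmic in $d$, $\kappa$, $1/\delta$ and $2+\mu R/\sigma$.
\end{theorem}
\begin{proof}
Start from $x_0=0$ and $r=R$. Suppose $\norm{x^*-x_0}\le r$ and $r>\sigma/(\mu\nu)$. The samples $x\mapsto f(x_0+rx;\xi)/(\mu r^2)$ satisfy Eq.~\eqref{eq:norm}, and the original oracle supplies their rankings. By Lemma~\ref{lem:stage}, one stage gives a new $x_0$ for which $r$ can be halved. We stop when $r\le\sigma/(\mu\nu)=250A\sigma/\mu$. This takes at most $\lceil\log_2(2+\mu R/\sigma)\rceil$ stages, among which we divide $\delta$ equally.

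Since $\nu^{-2}=O(\kappa^{1/3})$, a stage has $T=\widetilde O(d^2\kappa^{11/6})$ tests. Each test makes $n=\widetilde O(\kappa^{4/3})$ calls of at most $2(2dM+1)=O(d^{3/2}\kappa^{4/3})$ points.
\end{proof}

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $B\ge1$ and $R\ge2B\sigma/\mu$. Suppose that an algorithm with budget $Q$ achieves $\norm{\hat x-x^*}\le B\sigma/\mu$ with probability at least $2/3$ on every instance. Then
\[
Q\ge c\exp\left(c\min\left\{\frac{\sqrt\kappa}{B^3},\frac{\sqrt d}B\right\}\right).
\]
\end{theorem}
\begin{proof}
Set
\[
m=\lceil2\cdot192^2B^2\rceil,\qquad s=\left\lfloor\min\left\{\sqrt{\frac\kappa{2^{23}m^3}},\sqrt{\frac d{2m}}\right\}\right\rfloor,\qquad q=ms .
\]
It suffices to show $Q\ge e^{s/1024}/15$. Noiseless quadratics with minimizers $\pm Re_1$ show that $Q\ge1$, which settles the case $s<512$. Otherwise Eq.~\eqref{eq:sq} holds. By rescaling the variable and the values, we may assume $\mu=1$ and $\sigma=192\sqrt s$. Then $\norm y^2=(m+1)s\le4B^2\sigma^2\le R^2$. By Lemma~\ref{lem:plant}, every $f_y$ is an instance.

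Draw $y$, the samples $\xi_1,\xi_2,\dots$ and the random seed of the algorithm independently. In the \emph{reference run}, call $t$ is answered by sorting according to $h_{\xi_t}$. The points of call $t$ then depend only on the seed and on $\xi_1,\dots,\xi_{t-1}$, so they are independent of $(y,\xi_t)$. By Lemma~\ref{lem:ord}, the expected number of queries that are not ordinary for their own call is at most $5Qe^{-s/1024}$.

If every query is ordinary, then each call has the same answer under $f_y(\cdot;\xi_t)$ as under $h_{\xi_t}$. By induction on $t$, the run on $f_y$ equals the reference run. The output $(\hat u,\hat v)$ of the reference run is independent of $y$, so it satisfies Eq.~\eqref{v4} except with probability $e^{-s/2}$. When it does, its squared error is at least
\[
\norm{\hat v-b}^2\ge\norm{\hat v}^2-2\norm{\hat v}+q\ge q-1>B^2\sigma^2 .
\]
Averaging the success probability over $y$ gives $2/3\le5(Q+1)e^{-s/1024}\le10Qe^{-s/1024}$.
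\end{proof}

\begin{remark}
The proof also applies to an oracle that returns the values and gradients of $c_\xi f(\cdot;\xi)$ at the submitted points, for an unknown $c_\xi>0$: take $c_\xi=1/\lambda$. Thus the whole difficulty comes from one missing number per sample. The step size in \citep{ye} supplies such a number.
\end{remark}

Let $\rho(Q)$ be the infimum of the distances to $x^*$ that an algorithm with budget $Q$ can guarantee, with probability at least $2/3$, on every instance. Its limit is elementary to compute.

\begin{proposition}\label{prop}
Let $\rho_*=\frac\sigma2(\frac1\mu-\frac1L)$. If $R\ge\rho_*$, then $\inf_Q\rho(Q)=\rho_*$.
\end{proposition}
\begin{proof}
Put $\beta_\pm=\frac12(\frac1\mu\pm\frac1L)$. Take two equally likely samples, $\frac L2\norm{x-\sigma\beta_+e_1}^2$ and $\frac\mu2\norm{x+\sigma\beta_+e_1}^2$. Then $x^*=\rho_*e_1$ and $\norm{g_\xi}=\sigma$. Exchanging the coefficients $L$ and $\mu$ preserves all rankings and moves $x^*$ to $-\rho_*e_1$. So $\rho(Q)\ge\rho_*$.

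Conversely, let $x_\xi$ minimize $f(\cdot;\xi)$. Assumption~\ref{a1} implies \citep[Theorem 2.1.12]{nes}
\[
(\mu+L)\ip{g_\xi,x^*-x_\xi}\ge\mu L\norm{x^*-x_\xi}^2+\norm{g_\xi}^2 .
\]
Completing the square gives $\norm{x^*-x_\xi-\beta_+g_\xi}\le\beta_-\norm{g_\xi}$. Hence $\norm{x^*-\EE x_\xi}\le\rho_*$ and $\EE\norm{x_\xi-x^*}^2\le\sigma^2/\mu^2$.

Fix $\varepsilon>0$ and an integer $k\ge24\sigma^2/(\mu\varepsilon)^2$. By Markov's inequality, with probability at least $2/3$ two things hold for $k$ independent sample minimizers: their average is within $\varepsilon/2$ of $\EE x_\xi$, and all of them lie in the ball of radius $R+\sqrt{6k}\,\sigma/\mu$. Rank an $\varepsilon/(2\sqrt\kappa)$-net of this ball in each of $k$ calls. By Assumption~\ref{a1}, the first point of each ranking is within $\varepsilon/2$ of the corresponding $x_\xi$. The average of these points is within $\rho_*+\varepsilon$ of $x^*$.
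\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge2$ and $R\ge2A\sigma/\mu$. Let $Q\ge3$ be at least the budget of Theorem~\ref{thm:up} for $\delta=1/3$. For an absolute constant $c_1>0$,
\[
\frac{c_1}{\log Q}\min\{\kappa^{1/6},\sqrt d\}\,\frac\sigma\mu\ \le\ \rho(Q)\ \le\ 250\min\{\kappa^{1/6},\sqrt d\}\,\frac\sigma\mu .
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:up}. Put $B=4c_1A/\log Q$ with $c_1\le1/4$, so that $B\le A$. If $B<1$, Proposition~\ref{prop} gives $\rho(Q)\ge\sigma/(4\mu)\ge B\sigma/(4\mu)$. If $B\ge1$, the minimum in Theorem~\ref{thm:low} is at least $A/B=\log Q/(4c_1)$. For small enough $c_1$, that theorem then requires more than $Q$ queries. Hence $\rho(Q)\ge B\sigma/\mu$.
\end{proof}

\begin{remark}
Let $d\ge\kappa^{1/3}$, and let $R$ be as in Corollary~\ref{cor}. Distance $O(\kappa^{1/6})\,\sigma/\mu$ costs polynomially many queries. For fixed $0<\epsilon\le1/6$, distance $\kappa^{1/6-\epsilon}\sigma/\mu$ is attainable but costs $\exp(\Omega(\kappa^\epsilon))$ queries. Any distance below $\rho_*$ is unattainable.
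\end{remark}

\begin{remark}\label{rem:nsgd}
As its smoothing radius tends to zero, the direction used in \citep{ye} has mean proportional to $-\EE[\nabla f(x;\xi)/\norm{\nabla f(x;\xi)}]$, by rotational symmetry. This field can vanish far from $x^*$. Let $d=2$, $\mu=1$ and $\kappa=2+k^2$ with $k\ge4$. Draw $\frac12\norm{x-2e_1}^2$ with probability $\omega$, and each of
\[
\frac12\norm x^2+\frac12(x_1\pm kx_2)^2+\frac{2\omega}{1-\omega}x_1
\]
with probability $(1-\omega)/2$. Then $x^*=0$ and $\sigma^2=4\omega/(1-\omega)$. At $e_1$, the mean normalized gradient is $\big(2/\sqrt{k^2+4/(1-\omega)^2}-\omega\big)e_1$, which vanishes for some $\omega\in(0,2/k)$. For this $\omega$ we have $\norm{e_1-x^*}\ge\sqrt k\,\sigma/4=\Omega(\kappa^{1/4})\,\sigma/\mu$.
\end{remark}

\section{Conclusion}

With polynomially many queries, rankings of smooth and strongly convex samples locate the minimizer of the expected loss to distance $\min\{\kappa^{1/6},\sqrt d\}\,\sigma/\mu$, and this is optimal up to a logarithmic factor. Unlimited rankings reach a distance below $\sigma/(2\mu)$. For ill-conditioned problems in high dimension, the main limitation of ordinal feedback is therefore its query cost. We do not know whether the same accuracy can be reached in polynomial time, or with polynomially many pairwise comparisons.

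\appendix
\section{Useful Lemmas}

\begin{lemma}[Centerpoint theorem, {\citep[Theorem 1.4.2]{matbook}}]\label{lem:center}
Every finite nonempty $K\subset\RR^d$ has a point $c$ in its convex hull such that each closed halfspace containing $c$ contains at least $|K|/(d+1)$ points of $K$.
\end{lemma}

The next lemma is due to \citep{thg} for finite families. See \citep{am} for smooth convex extension from arbitrary sets. We recall the argument for the direction that constructs the function.

\begin{lemma}\label{lem:interp}
Let $\kappa>1$, and let $(x_i,F_i,v_i)_{i\in I}$ be any nonempty family in $\RR^d\times\RR\times\RR^d$. There is a $1$-strongly convex, $\kappa$-smooth $F$ with $F(x_i)=F_i$ and $\nabla F(x_i)=v_i$ for all $i$ if and only if, for all $i,j$,
\[
F_i\ge F_j+\ip{v_j,x_i-x_j}+\frac{\norm{x_i-x_j}^2}2+\frac{\norm{v_i-v_j-(x_i-x_j)}^2}{2(\kappa-1)} .
\]
\end{lemma}
\begin{proof}
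Necessity is \citep[Theorem 2.1.5]{nes}, applied to the convex $(\kappa-1)$-smooth function $F-\frac12\norm\cdot^2$. For sufficiency, put $G_i=F_i-\frac12\norm{x_i}^2$ and $p_i=v_i-x_i$, and define
\[
\Psi_i(p)=\ip{x_i,p}-G_i+\frac{\norm{p-p_i}^2}{2(\kappa-1)},\qquad\Psi=\sup_i\Psi_i .
\]
The hypothesis says that $\Psi_i(p_j)\le\Psi_j(p_j)$. So $\Psi$ is proper, closed and $(\kappa-1)^{-1}$-strongly convex, with $\Psi(p_j)=\ip{x_j,p_j}-G_j$ and $x_j\in\partial\Psi(p_j)$. Its conjugate $\Psi^*$ is convex and $(\kappa-1)$-smooth, with value $G_j$ and gradient $p_j$ at $x_j$. Take $F=\Psi^*+\frac12\norm\cdot^2$.
\end{proof}

\end{document}
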